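# Graph random features beyond the Monte Carlo rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph random features (GRFs) estimate kernels on the nodes of a graph from $m$ random walks per node, with variance of order $1/m$. The paper that introduced them suggested that *reinforced* walks could do better, and left the analysis open. We give a reinforcement rule that improves the exponent on every graph. Walkers take the exit that lags behind its quota, and the counters are initialized from a random spanning forest. For every finite absorbing Markov chain, the resulting visit counts are **exactly unbiased** and sub-Gaussian, with a variance bound that **does not depend on the number of walks**. The bound is a weighted Dirichlet energy. On any finite domain of $\mathbb{Z}^3$, for example, the total number of visits to any site has variance below $19$, for all $m$. For regularized Laplacian kernels we obtain unbiased GRFs with variance $O(1/m^2)$, and corrected features of the same sparsity with variance $O(1/m^3)$. The constants do not depend on the size of the graph. We prove matching lower bounds, and show that the reweighting scheme originally proposed cannot improve on $1/m$.

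## 1 Introduction

Let $\mathrm{K}$ be a kernel on a set of $N$ points. A random feature mechanism (Rahimi & Recht, 2007) assigns random vectors to the points so that

$$\mathrm{K}(i,j)=\mathbb{E}[\Phi(i)^\top\Psi(j)].$$

If the vectors are short or sparse, one can compute with the kernel matrix without forming it.

For kernels on the nodes of a graph, such a mechanism was given by Choromanski (2023). Every node launches $m$ terminating random walks and records weighted visit counts in a *signature vector*. Dot products of independent signature vectors estimate the kernel without bias. These GRFs are now used in Transformers (Reid et al., 2025b) and Gaussian processes (Zhang et al., 2025).

Their error is of order $m^{-1/2}$. In Euclidean space, quasi-Monte Carlo methods improve this exponent by exploiting coordinates, which a graph does not have. Choromanski proposed a substitute called q-GRFs, in which walkers avoid edges that have already been used often. Can such a rule improve the exponent, remain unbiased, and work on arbitrarily large graphs?

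There are two natural attempts. Reweighting each reinforced walk by its likelihood keeps it unbiased, but provably leaves the variance at order $1/m$ or worse (Proposition 3.4). Dropping the weights and balancing the edges deterministically gives the rotor-router walk. It is biased, and its general $O(1/m)$ error bound has a constant that can grow with the graph.

We show that the second attempt succeeds once the counters start from the right distribution, which is given by a random spanning forest. The total error of $m$ walks is a linear statistic of the initial counters minus the same statistic of the final counters. Both have the forest distribution, so the error has mean zero and its size is controlled independently of $m$. A concentration inequality for directed spanning forests (Lemma 4.2) then bounds it by a sum of *squared* gradients.

This is our main result, Theorem 3.1. It needs no reversibility and no spectral gap. From it we derive GRFs with variance $O(m^{-2})$ and $O(m^{-3})$ (Theorems 3.2 and 3.3), and an unbiased estimator for Laplacian linear systems (Corollary 3.7). Theorems 3.5 and 3.6 give the lower bounds.

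## 2 Related work

Reid et al. (2024a) extended GRFs to general power series. Variance reduction has been pursued through antithetic termination (Reid et al., 2023), repelling walks (Reid et al., 2024b), optimal transport couplings (Reid et al., 2025a) and walk stitching (Choromanski et al., 2026). To our knowledge, none of these works proves a better exponent of $m$. The exponential tail bound of Reid et al. (2025b) is at scale $m^{-1/2}$.

Our walks are a weighted form of the rotor-router model (Priezzhev et al., 1996). Holroyd & Propp (2010) bound its error by a sum of *absolute* gradients, and our identity (5) is their telescoping argument. The fact that rotor walks permute spanning forests is classical (Holroyd et al., 2008), and Lemma 4.1 adapts that proof to real transition probabilities. Chan (2019) started rotor walks from the wired spanning forest, compared their expected visit counts with the Green function, and proved convergence of the averages on transient vertex-transitive graphs. This is the closest earlier work. What we add is the fluctuation bound. Its proof uses the loop expansion of a determinant, familiar from the theory of loop measures (Le Jan, 2011).

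When counters are indexed by time as well as position, the chain is acyclic and squared-gradient bounds follow from martingale arguments. Such bounds are known in load balancing (Sauerwald & Sun, 2012). They contain one error term for each time step. Theorem 3.1 allows cycles and contains one term for each state, however long the walks are.

Rates better than $m^{-1/2}$ are also known for algorithms that propagate real-valued mass deterministically, possibly before sampling (Andersen et al., 2006; Lofgren et al., 2016). In particular, Cui et al. (2025) answer a single effective resistance query with an $\varepsilon^{-2/3}$ dependence on the error; see also Cui et al. (2026). This is the exponent of Theorem 3.3, and we do not claim it as new for single queries. The correction used in that theorem is an instance of adjoint error correction (Pierce & Giles, 2000).

## 3 Forest-reinforced graph random features

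### 3.1 Reinforced walks on absorbing chains

#### 3.1.1 Preliminaries

A *binary chain* has a finite set $\mathcal{A}$ of states and an additional absorbing state $\dagger$, reachable from all of them. Each $a\in\mathcal{A}$ has two exits. One leads to $a^+$ and has probability $q_a\in(0,1)$. The other leads to $a^-$. We allow $a^+=a^-$. Any finite absorbing chain becomes binary when each of its random choices is written as a binary decision tree.

Let $\mathbf{P}$ be the transition matrix restricted to $\mathcal{A}$, and let $\mathbf{G}=(\mathbf{I}-\mathbf{P})^{-1}$. Thus $\mathbf{G}(s,a)$ is the expected number of visits to $a$ by an ordinary walk from $s$. Functions on $\mathcal{A}$ are extended by $f(\dagger)=0$, and we write

$$\nabla f(a)=f(a^+)-f(a^-).$$

A random variable $X$ is *sub-Gaussian with proxy $v$* if $\mathbb{E}e^{tX}\le e^{t^2v/2}$ for all real $t$. This implies $\mathbb{E}X=0$, $\mathrm{Var}(X)\le v$, and $\mathbb{P}[|X|\ge t]\le 2e^{-t^2/(2v)}$.

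Each state carries a *phase* $u_a\in[0,1)$. The *pointer* of $a$ is the exit to $a^+$ if $u_a<q_a$, and the exit to $a^-$ otherwise. Let $\mathcal{U}\subseteq[0,1)^{\mathcal{A}}$ be the set of phase vectors whose pointers contain no directed cycle. For such a vector, the pointers form a spanning forest directed towards $\dagger$.

#### 3.1.2 Counting visits

> **Algorithm 1: Forest-reinforced walks.**
>
> **Input:** a binary chain, a start state $s$, a number of walks $m$.
> **Result:** visit counts $n(a)$.
>
> 1. Draw $u$ uniformly from $\mathcal{U}$ and set all counts to zero.
> 2. Repeat $m$ times: set $a\leftarrow s$, and while $a\ne\dagger$:
>    - update $n(a)\leftarrow n(a)+1$ and $u_a\leftarrow u_a+q_a$;
>    - if $u_a\ge1$, update $u_a\leftarrow u_a-1$ and move to $a^+$; otherwise move to $a^-$.

**Reinforcement:** If the initial phase is $u_a$, then after $k$ visits to $a$ the exit to $a^+$ has been used $\lfloor u_a+kq_a\rfloor$ times. An exit that gets ahead of its quota is therefore avoided until the other one catches up. All randomness is in step 1, and the conditioning on $\mathcal{U}$ matters. For one state with a self-loop of probability $1/2$, an unconditioned uniform phase gives the first walk $3/2$ expected visits instead of $2$.

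**Theorem 3.1.** *Take any binary chain, any start state $s$, any $m\ge1$ and any $g:\mathcal{A}\to\mathbb{R}$. Put $f=\mathbf{G}g$. Then*

$$\sum_{a}n(a)g(a)-mf(s)$$

*is sub-Gaussian with proxy*

$$\frac13\sum_{a}\mathbf{G}(a,a)\,\nabla f(a)^2.$$

*In particular, $\mathbb{E}\,n(a)=m\mathbf{G}(s,a)$ for every $a$. Moreover, the final phase vector is again uniform on $\mathcal{U}$.*

The proof is in Sec. 4.

**Time complexity:** By unbiasedness, the expected number of steps equals that of $m$ ordinary walks. For step 1, run Wilson's algorithm (Wilson, 1996) on the original chain, before decision trees are inserted. It selects one transition from each state. Each phase on the corresponding decision path is drawn uniformly from the interval that gives the required pointer. All other phases are independent and uniform, and are drawn when first needed.

The expected number of steps in Wilson's algorithm is the trace of the Green matrix. By the last claim of Theorem 3.1, one forest serves all start states: each batch of walks continues from the phases left by the previous one.

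The forest can also be sampled locally, because Wilson's algorithm accepts its starting points in any adaptive order. One launches a loop-erased walk only when a reinforced walker reaches a state outside the forest built so far.

### 3.2 From absorbing chains to graph kernels

#### 3.2.1 Preliminaries

Take an undirected graph without isolated nodes and with weighted adjacency matrix $\mathbf{W}$. Scale the weights so that the lightest edge has weight $1$; this does not change the kernels below. Let $\deg(v)$ be the weighted degree and $\mathbf{D}$ the diagonal matrix of degrees. For $\sigma>0$ define

$$\widetilde{\mathbf{W}}=\mathbf{D}^{-1/2}\mathbf{W}\mathbf{D}^{-1/2},\qquad \mathbf{K}=\big(\mathbf{I}+\sigma^2(\mathbf{I}-\widetilde{\mathbf{W}})\big)^{-1},\qquad p=\frac1{1+\sigma^2}.$$

The *$d$-regularized Laplacian kernel* is $\mathbf{K}^d$. We have $\|\widetilde{\mathbf{W}}\|\le1$, $\|\mathbf{K}\|\le1$ and $p\mathbf{K}^{-1}=\mathbf{I}-(1-p)\widetilde{\mathbf{W}}$.

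We use a chain with *main states* $(v,k)$, where $v$ is a node and $1\le k\le d$. With probability $p$, the walker moves from $(v,k)$ to $(v,k+1)$, or to $\dagger$ if $k=d$. Otherwise it moves to $(w,k)$, where $w$ is chosen with probability $\mathbf{W}(v,w)/\deg(v)$. This choice is made by a decision tree that repeatedly splits the list of neighbors into two parts whose sizes differ by at most one. The internal vertices of these trees are the *auxiliary states*.

The largest diagonal entry of $\mathbf{G}$ over the main states is

$$\Gamma=\max_v\mathbf{K}(v,v)/p\le1+\sigma^2.$$

#### 3.2.2 Signature vectors with variance $O(m^{-2})$

Run Algorithm 1 from $(i,1)$. The signature vectors of node $i$ are $\phi_0=\mathbf{e}_i$ and

$$\phi_k[v]=\frac pm\sqrt{\frac{\deg(i)}{\deg(v)}}\;n(v,k),\qquad 1\le k\le d.\tag{1}$$

Let $T$ be the total number of visits to main states. Then $\mathbb{E}T=dm/p$, and the vectors (1) have at most $T$ nonzero entries together. Primes denote the same objects for an independent run from node $j$. Two forests thus suffice for the whole kernel matrix.

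**Theorem 3.2.** *On every graph the following hold.*

*(a) For every $\mathbf{y}\in\mathbb{R}^N$, the error $(\phi_d-\mathbf{K}^d\mathbf{e}_i)^\top\mathbf{y}$ is sub-Gaussian with proxy*

$$\frac{2d\,\Gamma\deg(i)\,\|\mathbf{K}\mathbf{y}\|^2}{m^2}.$$

*(b) For the chain with $d=1$, the dot product $\phi_1^\top\phi_1'$ is an unbiased estimator of $\mathbf{K}^2(i,j)$, with variance at most*

$$\frac{2\Gamma(\deg(i)+\deg(j))}{m^2}+\frac{96\,\Gamma\deg(i)\deg(j)}{m^3}.$$

Part (b) is the original GRF estimator with only the walks changed. By (a) and a union bound, $O(\varepsilon^{-1}\sqrt{d\,\Gamma\deg(i)\log N})$ walks from each node $i$ give all entries of $\mathbf{K}^d$ to within $\varepsilon$, with high probability.

#### 3.2.3 Corrected features with variance $O(m^{-3})$

The residuals $\mathbf{r}_k=\mathbf{K}^{-1}\phi_k-\phi_{k-1}$ determine the error:

$$\phi_l-\mathbf{K}^l\mathbf{e}_i=\sum_{k\le l}\mathbf{K}^{l+1-k}\mathbf{r}_k.\tag{2}$$

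Write $k^*=d+1-k$. By (2), the error of $\phi_d[j]$ is $\sum_k\mathbf{r}_k^\top\mathbf{K}^{k^*}\mathbf{e}_j$. The walks from $j$ estimate $\mathbf{K}^{k^*}\mathbf{e}_j$, which suggests the estimator

$$Y=\phi_d[j]-\sum_{k=1}^d\mathbf{r}_k^\top\phi'_{k^*}.\tag{3}$$

The residuals can be dense if a walker visits a node of large degree. To avoid this, call $(v,k)$ *heavy* if $n(v,k)\ge\deg(v)$, and *light* otherwise. Split $\phi_k=\phi_k^{H}+\phi_k^{L}$ accordingly.

For each visit to a light state $(v,k)$, send a token to an independently chosen neighbor $w$, with probability $\mathbf{W}(v,w)/\deg(v)$. Define $\zeta_k$ by formula (1), with token counts in place of visit counts. Given the walks, $\mathbb{E}\zeta_k=\widetilde{\mathbf{W}}\phi_k^L$.

The features are the concatenations

$$\Phi(i)=\Big[\phi_d,\ \big(\phi_{k-1}-(1+\sigma^2)\phi_k+\sigma^2\widetilde{\mathbf{W}}\phi_k^H,\ \ \sigma^2\phi_k^L,\ \ \sigma^2\zeta_k\big)_{k=1}^d\Big],$$

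$$\Psi(j)=\Big[\mathbf{e}_j,\ \big(\phi'_{k^*},\ \ \widetilde{\mathbf{W}}\phi'^{H}_{k^*},\ \ \phi'^{L}_{k^*}\big)_{k=1}^d\Big].$$

A heavy state has no more neighbors than visits. Hence $\Phi(i)$ has $O(T)$ nonzero entries, and $\Psi(j)$ has $O(T')$.

**Theorem 3.3.** *On every graph, $\Phi(i)^\top\Psi(j)$ is an unbiased estimator of $\mathbf{K}^d(i,j)$, and*

$$\mathrm{Var}\big(\Phi(i)^\top\Psi(j)\big)\le\frac{97\,d^3\,\Gamma\deg(i)\deg(j)}{m^3}.$$

*Conditionally on the walks from $i$, the error is sub-Gaussian with proxy $d^2\Gamma\deg(i)\deg(j)(81pT+16dm)/m^4$.*

#### 3.2.4 Lower bounds

The three results below are proved in the Appendix. The first explains why we do not reweight the walks.

**Proposition 3.4.** *Let $\mathbf{U}$ be symmetric and entrywise nonnegative with spectral radius below $1$, and let $\mathbf{S}=(\mathbf{I}-\mathbf{U})^{-1}$. Run Algorithm 1 of Choromanski (2023) with termination probability $p_{\mathrm{term}}$ and any non-degenerate sampler, which may depend on the history. The resulting estimator of $\mathbf{S}^2(i,j)$ has variance at least*

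$$\frac{p_{\mathrm{term}}}{1-p_{\mathrm{term}}}\cdot\frac{(\mathbf{S}^2(i,j)-\mathbf{S}(i,j))^2}{m}.$$

Appendix A.3 of that paper states a variance of order $m^{-2}$ for independent walks. Its derivation treats the $m^2$ pairs of walks as independent, although pairs that share a walk are correlated. Proposition 3.4 shows that this rate fails for independent walks, and Theorem 3.2(b) attains it with reinforced ones.

Next we compare Algorithm 1 with all other ways of coupling the walks, on each individual graph. Take $d=1$ and define

$$V_i(m)=\sum_v\min\{1,m\mathbf{G}(i,v)\}.$$

**Theorem 3.5.** *On an unweighted graph of maximum degree $\Delta$,*

$$m^2\,\mathbb{E}\|\phi_1-\mathbf{K}\mathbf{e}_i\|^2\le6\Delta^2V_i(m).$$

*Conversely, for each $m$ let $\widehat\phi^{(m)}$ be defined by (1) from any integer counts with means $m\mathbf{G}(i,v)$. Then for every $M$,*

$$\max_{m\le M}\ m^2\,\mathbb{E}\|\widehat\phi^{(m)}-\mathbf{K}\mathbf{e}_i\|^2\ge\frac{p^2}{32\Delta}\Big(V_i(M)-\frac2p\Big).$$

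If the ball of radius $k$ about $i$ has $B_k$ nodes, then $V_i(m)\le B_k+m(1-p)^{k+1}/p$. The mean squared error of the whole signature vector is therefore $\mathrm{polylog}(m)/m^2$ on graphs of polynomial growth. On all graphs of maximum degree $\Delta\ge2$ it is $O(m^{-1-\gamma})$, where $\gamma=\log\frac1{1-p}\big/\log\frac\Delta{1-p}$.

Finally we compare with all local algorithms. A *probe* of an unweighted graph returns the degree of a node or one specified entry of its adjacency list. With the forest sampled locally, $\Phi(i)$ and $\Psi(j)$ take $O(d^2m/p^2)$ probes in expectation.

**Theorem 3.6.** *Fix $\sigma$ and $d$. There is $c>0$ such that the following holds for all integers $1\le\kappa\le Q$. Every algorithm that estimates $\mathbf{K}^d(i,j)$ with at most $Q$ expected probes, biased or not, has mean squared error at least $c\kappa^2/Q^3$ on some graph with $\deg(i)=\deg(j)=\kappa$.*

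For a fixed kernel, Theorem 3.3 is thus optimal in both the budget and the degree, once the budget exceeds the degree.

#### 3.2.5 Systems of linear equations

Theorem 3.1 is strongest when walks stop only at a boundary. Choose a set of boundary nodes that meets every component, and let $\mathbf{U}$ be the principal submatrix of $\widetilde{\mathbf{W}}$ on the remaining nodes. Run Algorithm 1 from $i$ for the walk absorbed at the boundary, with the same decision trees. Put

$$\phi[v]=\frac{n(v)}m\sqrt{\frac{\deg(i)}{\deg(v)}},\qquad \Gamma=\max_v(\mathbf{I}-\mathbf{U})^{-1}(v,v).$$

**Corollary 3.7.** *If $(\mathbf{I}-\mathbf{U})\mathbf{x}=\mathbf{b}$, then $\phi^\top\mathbf{b}-\mathbf{x}[i]$ is sub-Gaussian with proxy*

$$\frac{4\,\Gamma\deg(i)\;\mathbf{b}^\top\mathbf{x}}{3m^2}.$$

For example, take any finite domain in $\mathbb{Z}^3$ and $\mathbf{b}=\mathbf{e}_j$. The Green function of $\mathbb{Z}^3$ at the origin is below $1.52$, so $\mathbf{b}^\top\mathbf{x}\le\Gamma<1.52$. Hence

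$$\mathrm{Var}(n(j))\le8\Gamma^2<19$$

for every domain, every pair $i,j$ and every $m$. For independent walks this variance grows linearly in $m$. The sum of absolute gradients in the deterministic rotor-router bound grows at least linearly with the distance from $j$ to the boundary.

#### 3.2.6 Final remarks

Our results have some limits. The visit counts are unbiased, but a single reinforced walk need not have the law of an ordinary walk. To use the length-dependent loads of Reid et al. (2024a), the length must be made part of the state. For small $m$, or for widely varying edge weights, our upper bounds can exceed the variance of independent walks. We do not claim an optimal dependence on $\sigma$ or $d$, and we report no experiments.

## 4 Theoretical results

### 4.1 Reinforced walks preserve the forest distribution

**Lemma 4.1.** *Every walk in Algorithm 1 terminates. The map $\Theta$ from the phases before a walk to the phases after it preserves the uniform distribution on $\mathcal{U}$.*

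*Proof.* A state visited infinitely often uses both exits infinitely often. Since $\dagger$ is reachable from every state, no walk is infinite.

Give $\dagger$ a permanent pointer to $s$. Call a pair $(u,a)$ *good* if deleting the pointer of $a$ leaves a spanning tree on $\mathcal{A}\cup\{\dagger\}$ directed towards $a$. Then $(u,\dagger)$ is good exactly when $u\in\mathcal{U}$.

A move from a good pair $(u,a)$ changes at most the pointer of $a$, and follows it to a state $b$. The new pointers consist of the old tree and the edge $a\to b$. They contain exactly one cycle, and that cycle uses the edge $a\to b$. So the new pair is good.

The move can also be undone. The state $a$ is the predecessor of $b$ on the cycle. If $a\ne\dagger$, its old phase is recovered by subtracting $q_a$ modulo $1$.

A walk is the sequence of moves from $(u,\dagger)$ to the next pair $(\Theta u,\dagger)$. Thus $\Theta$ maps $\mathcal{U}$ into itself. It is injective, since we can undo moves until the walker is back at $\dagger$.

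On the set of phase vectors that produce a given sequence of exits, $\Theta$ is a translation. Countably many such sets partition $\mathcal{U}$. Their images are disjoint subsets of $\mathcal{U}$ with the same total volume, which proves the lemma. $\square$

### 4.2 Concentration for directed spanning forests

Conditioning on $\mathcal{U}$ makes the phases dependent. The next lemma shows that this costs at most a factor $\mathbf{G}(a,a)$ at each state.

**Lemma 4.2.** *If $u$ is uniform on $\mathcal{U}$, then for every $c\in\mathbb{R}^{\mathcal{A}}$,*

$$\log\mathbb{E}\,e^{c^\top(u-\mathbb{E}u)}\le\frac1{24}\sum_a\mathbf{G}(a,a)\,c_a^2.$$

*Proof.* For an exit $e$ of $a$, let $I_e\subseteq[0,1)$ be the interval of phases that select it. Its length $P_e$ is the probability of $e$. Let $t_e$ be its midpoint, and define

$$z_a=\int_0^1e^{c_at}\,dt,\qquad \widehat P_e=\frac1{z_a}\int_{I_e}e^{c_at}\,dt,\qquad \eta_e=\log\frac{\widehat P_e}{P_e}.$$

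The numbers $\widehat P_e$ define another absorbing chain with the same exits. Call its matrix $\widehat{\mathbf{P}}$. Jensen's inequality gives $\eta_e\ge c_at_e-\log z_a$.

By the directed matrix-tree theorem, $\det(\mathbf{I}-\mathbf{P})$ is the sum of $\prod_eP_e$ over all acyclic choices of one exit per state. The same holds for $\widehat{\mathbf{P}}$. Integrating over the phases of each such choice gives

$$\mathbb{E}\,e^{c^\top u}=\frac{\det(\mathbf{I}-\widehat{\mathbf{P}})}{\det(\mathbf{I}-\mathbf{P})}\prod_az_a.\tag{4}$$

Both matrices have spectral radius below $1$. So the logarithm of the ratio of determinants equals

$$-\sum_{k\ge1}\frac{\mathrm{tr}\,\widehat{\mathbf{P}}^k-\mathrm{tr}\,\mathbf{P}^k}{k}=-\sum_{k\ge1}\frac1k\sum_{(e_1,\dots,e_k)}P_{e_1}\cdots P_{e_k}\big(e^{\eta_{e_1}+\dots+\eta_{e_k}}-1\big),$$

where the inner sum is over closed sequences of exits.

Apply $e^y-1\ge y$ to each term. By cyclic symmetry, the $k$ positions in a sequence contribute equally. The last expression is therefore at most $-\sum_e\nu_e\eta_e$, where for an exit $e$ from $a$ to $b$,

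$$\nu_e=P_e\,\mathbf{G}(b,a)\ge0,$$

with $\mathbf{G}(\dagger,a)=0$. Since $\mathbf{P}\mathbf{G}=\mathbf{G}-\mathbf{I}$, the values $\nu_e$ of the two exits of $a$ add up to $\mathbf{G}(a,a)-1$.

Combining this with (4) and the lower bound on $\eta_e$, we obtain

$$\log\mathbb{E}\,e^{c^\top u}\le\sum_a\mathbf{G}(a,a)\log z_a-\sum_ac_a\sum_{e\text{ exit of }a}\nu_et_e.$$

The inequality $\sinh(y)/y\le e^{y^2/6}$ gives $\log z_a\le c_a/2+c_a^2/24$. Hence there is a vector $\beta$, independent of $c$, such that

$$\log\mathbb{E}\,e^{c^\top u}\le c^\top\beta+\frac1{24}\sum_a\mathbf{G}(a,a)c_a^2\qquad\text{for all }c.$$

The two sides agree at $c=0$, so their gradients agree there too. Thus $\beta=\mathbb{E}u$. $\square$

### 4.3 Proof of Theorem 3.1

Let $u$ and $\bar u$ be the initial and final phases, and put $\delta=u-\bar u$. If the exit to $a^+$ was used $n^+(a)$ times, then $\delta_a=n^+(a)-q_an(a)$.

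Since $g=f-\mathbf{P}f$, a step from $a$ changes $f$ by

$$\big(\mathbb{1}[\text{the exit to }a^+\text{ is used}]-q_a\big)\nabla f(a)-g(a).$$

The changes along one walk add up to $-f(s)$. Summing over the $m$ walks gives

$$\sum_an(a)g(a)-mf(s)=\sum_a\delta_a\nabla f(a).\tag{5}$$

By Lemma 4.1, both $u$ and $\bar u$ are uniform on $\mathcal{U}$. Put $c=t\nabla f$. The Cauchy–Schwarz inequality and Lemma 4.2 give

$$\mathbb{E}e^{c^\top\delta}\le\Big(\mathbb{E}e^{2c^\top(u-\mathbb{E}u)}\;\mathbb{E}e^{-2c^\top(\bar u-\mathbb{E}u)}\Big)^{1/2}\le\exp\Big(\frac{t^2}6\sum_a\mathbf{G}(a,a)\nabla f(a)^2\Big).\qquad\square$$

### 4.4 Bounds on the residuals

We first record three facts about the decision tree of a main state $s$ at node $v$.

**(i) Green function.** Every auxiliary state $a$ of the tree satisfies $\mathbf{G}(a,a)\le\mathbf{G}(s,s)$. To see this, let $\pi$ be the probability that a transition from $s$ passes through $a$, and let $\tau$ be the probability of reaching $s$ from $a$. Every return to $a$ passes through $s$, so $\mathbf{G}(a,a)=1+\tau\pi\mathbf{G}(s,s)$. Also $\tau\pi$ is at most the return probability of $s$, which is $1-1/\mathbf{G}(s,s)$.

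**(ii) Variance decomposition.** Let $W_a^+$ and $W_a^-$ be the total edge weights below the two exits of $a$, and put

$$h_a=\big(1/W_a^++1/W_a^-\big)^{-1}\ge\tfrac12.$$

Suppose that $f$ at each vertex of the tree is the weighted mean of its values at the leaves below. Let $\bar f$ be the weighted mean over all leaves. The law of total variance, applied at each split, gives

$$\sum_ah_a\nabla f(a)^2=\sum_w\mathbf{W}(v,w)\,(f(w)-\bar f)^2.\tag{6}$$

**(iii) Paths.** Along any path from the root to a leaf, $\sum_a1/h_a\le8$. Indeed, a vertex with $L\ge2$ leaves below it has

$$1/h_a\le1/\lfloor L/2\rfloor+1/\lceil L/2\rceil\le4/(L-1),$$

and $L-1$ at least doubles on passing to the parent.

Write $\mathbf{r}=(\mathbf{r}_1,\dots,\mathbf{r}_d)$, and let $\mathbf{K}$ act on such tuples blockwise.

**Lemma 4.3.** *For every fixed $\mathbf{x}=(\mathbf{x}_1,\dots,\mathbf{x}_d)$, the variable $\mathbf{r}^\top\mathbf{x}$ is sub-Gaussian with proxy $2\Gamma\deg(i)\|\mathbf{x}\|^2/m^2$. Moreover, in every run,*

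$$\|\mathbf{r}\|^2\le\frac{6\deg(i)\|\delta\|^2}{m^2},\qquad \|\mathbf{K}\mathbf{r}\|^2\le\frac{\deg(i)\,(40pT+8dm)}{m^2}.\tag{7}$$

*Proof.* Put $\mathbf{x}_{d+1}=0$ and $f(v,k)=\mathbf{x}_k[v]/\sqrt{\deg(v)}$. Extend $f$ to the auxiliary states by weighted means. Then $g=f-\mathbf{P}f$ vanishes on the auxiliary states, and

$$g(v,k)=p\,(\mathbf{K}^{-1}\mathbf{x}_k-\mathbf{x}_{k+1})[v]\big/\sqrt{\deg(v)}.$$

Multiplying (5) by $\sqrt{\deg(i)}/m$ and using (1), we get

$$\mathbf{r}^\top\mathbf{x}=\frac{\sqrt{\deg(i)}}m\sum_a\delta_a\nabla f(a).\tag{8}$$

At a main state, $|\nabla f(v,k)|=|(\mathbf{x}_{k+1}-\widetilde{\mathbf{W}}\mathbf{x}_k)[v]|/\sqrt{\deg(v)}$. Together with $\deg(v)\ge1$ and (6), this gives

$$\sum_{a\text{ main}}\nabla f(a)^2\le4\|\mathbf{x}\|^2,\qquad \sum_{a\text{ auxiliary}}h_a\nabla f(a)^2=\sum_k\mathbf{x}_k^\top(\mathbf{I}-\widetilde{\mathbf{W}}^2)\mathbf{x}_k.\tag{9}$$

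Since $h_a\ge1/2$, we have $\sum_a\nabla f(a)^2\le6\|\mathbf{x}\|^2$. The sub-Gaussian bound now follows from Theorem 3.1 and fact (i). The first bound in (7) follows from Cauchy–Schwarz, because (8) holds in every run for all $\mathbf{x}$.

For the second bound, take $\mathbf{x}=\mathbf{K}\mathbf{z}$ with $\|\mathbf{z}\|=1$. For every real $\lambda$ we have $1-\lambda^2\le2(1-(1-p)\lambda)$, so $\mathbf{I}-\widetilde{\mathbf{W}}^2\preceq2p\mathbf{K}^{-1}$. The two sums in (9) are therefore at most $4$ and $2p$.

We have $|\delta_a|<1$ everywhere, and $\delta_a=0$ at unvisited states. Fact (iii) thus gives $\sum_{a\text{ auxiliary}}\delta_a^2/h_a\le8T$. At a main state, $|\delta_a|$ is the absolute difference between $pn(a)$ and the number of exits from the current layer at $a$. There are $dm$ such exits in total, so $\sum_{a\text{ main}}\delta_a^2\le dm+pT$.

Applying Cauchy–Schwarz to each group of states in (8),

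$$|(\mathbf{K}\mathbf{r})^\top\mathbf{z}|\le\frac{\sqrt{\deg(i)}}m\Big(\sqrt{16pT}+2\sqrt{dm+pT}\Big).$$

Squaring and maximizing over $\mathbf{z}$ completes the proof. $\square$

In particular, $\mathbb{E}\|\mathbf{K}\mathbf{r}\|^2\le48\,d\deg(i)/m$.

### 4.5 Proofs of the kernel estimates

*Proof of Theorem 3.2.* By (2), the error in (a) is $\mathbf{r}^\top\mathbf{x}$ with $\mathbf{x}_k=\mathbf{K}^{k^*}\mathbf{y}$. Since $\|\mathbf{x}\|^2\le d\|\mathbf{K}\mathbf{y}\|^2$, Lemma 4.3 gives (a).

For (b), write

$$\phi_1^\top\phi_1'-\mathbf{K}^2(i,j)=\mathbf{r}^\top\mathbf{K}^2\mathbf{e}_j+\mathbf{e}_i^\top\mathbf{K}^2\mathbf{r}'+(\mathbf{K}^2\mathbf{r})^\top\mathbf{r}'.$$

The vectors $\mathbf{r}$ and $\mathbf{r}'$ are independent and centered, so the three terms are centered and uncorrelated. Lemma 4.3 bounds the first two variances. Conditioning on $\mathbf{r}$, it bounds the third by

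$$\frac{2\Gamma\deg(j)}{m^2}\,\mathbb{E}\|\mathbf{K}\mathbf{r}\|^2\le\frac{96\,\Gamma\deg(i)\deg(j)}{m^3}.\qquad\square$$

*Proof of Theorem 3.3.* Recall that $\mathbf{K}^{-1}=(1+\sigma^2)\mathbf{I}-\sigma^2\widetilde{\mathbf{W}}$. Averaging $\Phi(i)^\top\Psi(j)$ over the tokens therefore gives the variable $Y$ of (3). Applying (2) to both runs,

$$Y-\mathbf{K}^d(i,j)=-\sum_k\mathbf{r}_k^\top\big(\phi'_{k^*}-\mathbf{K}^{k^*}\mathbf{e}_j\big)=-\mathbf{x}^\top\mathbf{r}',$$

where

$$\mathbf{x}_l=\sum_{k\le d+1-l}\mathbf{K}^{d+1-k-l}(\mathbf{K}\mathbf{r}_k).$$

The vector $\mathbf{x}$ depends only on the walks from $i$, and $\|\mathbf{x}\|^2\le d^2\|\mathbf{K}\mathbf{r}\|^2$. Conditionally on those walks, Lemma 4.3 shows that $Y-\mathbf{K}^d(i,j)$ is sub-Gaussian with proxy

$$d^2\Gamma\deg(i)\deg(j)\,(80pT+16dm)/m^4.$$

Now condition on both runs. A token of layer $k$ that lands at $w$ contributes zero if $(w,k^*)$ is heavy in the second run. Otherwise it contributes

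$$\frac{\sigma^2p^2\sqrt{\deg(i)\deg(j)}}{m^2}\cdot\frac{n'(w,k^*)}{\deg(w)}\in\Big[0,\ \frac{p\sqrt{\deg(i)\deg(j)}}{m^2}\Big].$$

There are at most $T$ independent tokens. By Hoeffding's lemma, $\Phi(i)^\top\Psi(j)-Y$ is conditionally sub-Gaussian with proxy $pT\deg(i)\deg(j)/m^4$. This proxy does not depend on the second run, so the two proxies add. That proves the conditional claim. Taking expectations with $\mathbb{E}[pT]=dm$ proves the rest. $\square$

*Proof of Corollary 3.7.* Take $g=\mathbf{D}^{-1/2}\mathbf{b}$ on the interior nodes and $g=0$ on the other vertices of the decision trees. Then $f=\mathbf{D}^{-1/2}\mathbf{x}$ on the interior nodes, and $f=0$ on the boundary. Replacing $\bar f$ by $f(v)$ can only increase the right side of (6). Hence

$$\sum_a\nabla f(a)^2\le4\sum_{\{v,w\}}\mathbf{W}(v,w)(f(v)-f(w))^2=4\,\mathbf{x}^\top(\mathbf{I}-\mathbf{U})\mathbf{x}=4\,\mathbf{b}^\top\mathbf{x}.$$

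Apply Theorem 3.1 and fact (i), and multiply the error by $\sqrt{\deg(i)}/m$. $\square$

## 5 Conclusion

We have shown that reinforced walks started from a random spanning forest give exactly unbiased visit counts, with fluctuations that stay bounded as the number of walks grows. This answers the question behind q-GRFs. The variance falls from $m^{-1}$ to $m^{-2}$ for the original estimator, and to the optimal $m^{-3}$ after a sparse correction, with constants independent of the size of the graph. The optimal dependence on the kernel bandwidth remains open.

## A Appendix

### A.1 Proof of Proposition 3.4

Averaging over the walks from $j$ cannot increase the variance. It turns the estimator into

$$\mathbf{S}(i,j)+\frac1m\sum_{k=1}^mZ_k.$$

Here $Z_k\ge0$ is the dot product of $\mathbf{S}\mathbf{e}_j$ with the loads deposited by walk $k$ from $i$, excluding its initial unit load.

The load of each path is divided by the conditional probability of sampling that path. Hence, given the earlier walks, $Z_k$ has mean $\mu=\mathbf{S}^2(i,j)-\mathbf{S}(i,j)$. With conditional probability $p_{\mathrm{term}}$, the walk stops before moving and $Z_k=0$. By Cauchy–Schwarz, its conditional second moment is at least $\mu^2/(1-p_{\mathrm{term}})$.

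If some $Z_k$ has infinite second moment, then so does the sum. Otherwise the variables $Z_k-\mu$ are orthogonal martingale differences, each of variance at least $\mu^2p_{\mathrm{term}}/(1-p_{\mathrm{term}})$. $\square$

### A.2 Proof of Theorem 3.5

Each node has at most $\Delta$ states, counting its decision tree. So $\|\delta\|^2$ is at most $\Delta$ times the number of visited nodes. By unbiasedness and Markov's inequality, that number has mean at most $V_i(m)$. Since $\phi_1-\mathbf{K}\mathbf{e}_i=\mathbf{K}\mathbf{r}$, the upper bound follows from the first inequality in (7).

For the lower bound, let $\chi(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. An integer variable with mean $x$ has variance at least $\chi(x)$. Therefore

$$m^2\,\mathbb{E}\|\widehat\phi^{(m)}-\mathbf{K}\mathbf{e}_i\|^2\ge\frac{p^2}\Delta\sum_v\chi(m\mathbf{G}(i,v)).\tag{10}$$

We claim that for $0\le\mu\le1/2$,

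$$\frac1M\sum_{m=1}^M\chi(m\mu)\ge\frac{\min\{1,M\mu\}}{32}.$$

If $M\mu<1$, every $m\le\lceil M/2\rceil$ has $m\mu\le3/4$, and so $\chi(m\mu)\ge m\mu/4$. These terms add up to at least $M^2\mu/32$.

If $M\mu\ge1$, use $\chi(x)\ge\frac14\sin^2(\pi x)$ together with

$$\frac1M\sum_{m=1}^M\sin^2(\pi m\mu)\ge\frac12-\frac1{2M\sin(\pi\mu)}\ge\frac12-\frac1{4M\mu}\ge\frac14.$$

This proves the claim. Since $\sum_v\mathbf{G}(i,v)=1/p$, at most $2/p$ nodes have $\mathbf{G}(i,v)>1/2$. Discard those nodes and average (10) over $m\le M$. $\square$

### A.3 Proof of Theorem 3.6

Put $L=4Q$. The *base graph* has a node $o$ and a hub $h$, joined by $\kappa$ internally disjoint paths of length two. It also has $L$ triangles $h,a_k,b_k$ that meet only at $h$.

Take two copies of the base graph and a set $Z\subseteq\{1,\dots,2Q\}$. For each $k\in Z$, replace the edges $a_kb_k$ and $a_k'b_k'$ by $a_kb_k'$ and $a_k'b_k$. Let $i=o$ and $j=o'$. Order the adjacency lists so that each probe reveals the membership of at most one index in $Z$.

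The degrees of $i$ and $j$ are equal. So $\mathbf{K}^d(i,j)$ is the probability that the ordinary chain of Sec. 3.2.1, started at $i$, is absorbed from node $j$. This happens exactly when its projection to the base graph ends at $o$ and crosses the edges $a_kb_k$ with $k\in Z$ an odd number of times in total.

Condition on the projected walk with the triangle indices erased, and suppose that it ends at $o$. The indices of its excursions from $h$ into the triangles are independent and uniform. Suppose that $t$ of these excursions cross the edge opposite $h$ an odd number of times. With $\theta=|Z|/L\le1/2$, the conditional probability of ending at $j$ is

$$\tfrac12\big(1-(1-2\theta)^t\big).$$

This is nondecreasing in $\theta$, and equals $\theta$ when $t=1$.

Consider the seven-move walks that go from $o$ to $h$, once around a triangle, and back to $o$. They have $t=1$. The probability of making exactly seven moves is $\alpha=\binom{d+6}{7}p^d(1-p)^7$, so these walks have total probability

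$$\frac\alpha{16}\cdot\frac{2L}{2L+\kappa}\cdot\frac\kappa{2L+\kappa}\ge\frac{\alpha\kappa}{72L}.$$

Hence $\mathbf{K}^d(i,j)=F(|Z|)$ for a function $F$ whose increments are at least $\xi=\alpha\kappa/(72L^2)$.

Choose $Z$ uniformly among the subsets of $\{1,\dots,2Q\}$. Condition on the algorithm's random bits and on the memberships that it has probed. Let $R$ be the number of unprobed indices, so that $\mathbb{E}R\ge Q$. Conditionally, $|Z|$ is a constant plus a $\mathrm{Binomial}(R,1/2)$ variable.

The variance of a random variable is half the expected squared difference of two independent copies. So the conditional variance of $F(|Z|)$ is at least $\xi^2R/4$. The mean squared error, averaged over $Z$, is therefore at least

$$\frac{\xi^2Q}4=\Big(\frac\alpha{2304}\Big)^2\frac{\kappa^2}{Q^3}.$$

Some choice of $Z$ has an error at least as large as this average. $\square$
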